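# Distinguishing Power of the $k$-State Probabilistic Finite State Transducer Probe Fingerprint

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tsang's probe fingerprint records the length-weighted move-pair probabilities of a game player against all $k$-state probabilistic finite state transducers. The players it confuses have been described only for $k=1$, and the necessity half of that description is shown here to be false. For simultaneous two-player games with at least two moves per side, necessary and sufficient conditions for equal fingerprints are proved for every $k$: by class totals when the length distribution has an exponential tail, and by moments in general. When every length has positive weight, three further results hold. Each added probe state strictly increases the distinguishing power. The number of probe states needed to tell every deterministic $N$-state player from all other players, of unrestricted size, lies between $N-13$ and $N+2$ for large $N$. A probabilistic finite state player is singled out by probes of some fixed size if and only if it randomizes on only polynomially many histories of each length.**

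## I. Introduction

Strategies for iterated games come in many encodings, and one behavior usually has many descriptions within each. A *fingerprint* avoids the encoding by recording how a strategy fares against a parametrized family of opponents. Ashlock and Kim [2] used expected scores against noisy versions of a fixed strategy. Tsang [1] generalized this by letting the opponent, or *probe*, range over all probabilistic finite state transducers with $k$ states.

Any use of a fingerprint depends on knowing which players share one. The main theorem of [1] addresses $k=1$. It groups move histories into classes, and asserts that, when every length has positive weight, two players have the same fingerprint exactly when they give each class the same total probability. The case $k>1$ is left open there, and the paper remarks on the difficulty of finding simple players with equal fingerprints. We know of no later answer.

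This paper characterizes equality of fingerprints for every $k$ (Theorem 5), in simultaneous two-player games with at least two moves per side. The answer for $k=1$ differs from that of [1], whose condition is sufficient but not necessary. Assuming that every length has positive weight, we also prove the following.

- The $k$-state version of the condition in [1] lies strictly between equality of $k$-state fingerprints and equality of $(k+1)$-state fingerprints (Theorems 6 and 7).
- A deterministic $N$-state player is told apart from every other player by finitely many probes with $N+2$ states. For all large $N$, some deterministic $N$-state player shares its entire $(N-14)$-state fingerprint with infinitely many deterministic finite state players (Corollary 11).
- A probabilistic finite state player is determined by its fingerprint for some $k$ if and only if it randomizes on polynomially many histories of each length (Theorem 12).

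Our main tool is the theory of polynomial identities of matrices [6]. Reading such identities as sums over walks goes back to Swan [4]. Their duality with matrix products of bounded dimension appears in Navascués and Vértesi [3], who credit it to Werner, and Lemma 1 is a form of that duality. Lemma 3 is the classical identity of algebraicity, and Lemma 4 is Formanek's eigenvalue device [5]. Two further issues have to be handled here. Probes are stochastic, so the matrices are constrained and different lengths can cancel. Also, a deterministic player can be perturbed in only one direction, so the lower bound needs an identity whose *signs* are computed by a small automaton.

Section II recalls the model, Section III defines the classes and proves four lemmas, and Section IV contains the characterization. Section V gives examples and compares with earlier work. Section VI determines which finite state players are alone with their fingerprint, and Section VII lists what remains open.

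## II. Preliminary Definitions

*Notation:* We write $\mathbb N=\{0,1,\dots\}$, $\mathbb N^*=\{1,2,\dots\}$ and $[k]=\{1,\dots,k\}$. The standard column vectors are $e_i$ and the all-ones column is $\mathbf 1$. The player has a finite moveset $\Gamma_1$ containing two moves $\mathrm C,\mathrm D$, and the probe has a finite moveset $\Gamma_2$ containing two moves $0,1$. In each round they move simultaneously, knowing all earlier moves. For each $b\in\Gamma_2$, fix a move $\bar b\in\Gamma_2$ with $\bar b\neq b$.

*Definition 1:* A *history* of length $n$ is a pair $(w,z)\in\Gamma_1^n\times\Gamma_2^n$. A *player* $P$ assigns to each history, including the empty one, a distribution for its next move. Its *specification* $\rho_P(w,z)$ is the probability that it plays $w$ against the string $z$. Players with the same specification are regarded as equal.

Thus $\rho_P(w,z)$ does not depend on $z_n$, and summing over $w_n$ gives the specification at length $n-1$. A player is *deterministic* if $\rho_P$ takes only the values $0$ and $1$.

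*Definition 2:* A *probabilistic finite state transducer* (PFT) has a finite state set $Q$ and an initial distribution on pairs (state, move). Given its state $q$ and the opponent's last move $b$, it draws its next pair from a distribution $\delta(q,b)$. It is a DFT if all these distributions are point masses.

A *$k$-state probe* $O$ is a PFT on the probe's side with states $[k]$. We describe it by nonnegative row vectors $\pi_b$ and nonnegative $k\times k$ matrices $M_{ab}$. Here $\pi_b(q)$ is the probability of starting in $q$ with move $b$, and $M_{ab}(q,q')$ is the probability of going from $q$ to $q'$ and playing $b$ after seeing $a$. The constraints are
$$\sum_b\pi_b\mathbf 1=1,\qquad \sum_b M_{ab}\mathbf 1=\mathbf 1\quad(a\in\Gamma_1).$$

*Definition 3 ([1]):* Let $\mu$ be a probability distribution on $\mathbb N^*$. The *$k$-state fingerprint* of $P$ is the function
$$\mathcal F^k_P(O)_{ab}=\sum_{n\ge1}\mu(n)\sum_{w_n=a,\ z_n=b}\rho_P(w,z)\,\pi_{z_1}M_{w_1z_2}\cdots M_{w_{n-1}z_n}\mathbf 1,$$
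where the inner sum is over histories of length $n$. Write $P\sim_kP'$ if $\mathcal F^k_P=\mathcal F^k_{P'}$.

The inner sum is the probability that round $n$ has the move pair $(a,b)$. Since a probe may leave a state unused, $P\sim_{k+1}P'$ implies $P\sim_kP'$.

Call $\mu$ *nonvanishing* if $\mu(n)>0$ for all $n$, and *light-tailed* if $\sum_n\mu(n)\theta^n<\infty$ for some $\theta>1$. The geometric distributions used in [1] have both properties.

## III. Definitions and Lemmas

*Definition 4:* A *$k$-run* of length $n\ge1$ is a history $(w,z)$ together with a state sequence $q\in[k]^n$. Its *steps* are the tuples $(q_t,w_t,z_{t+1},q_{t+1})$ for $1\le t<n$, and its *frame* is $(q_1,z_1,w_n,z_n)$. A *class* consists of all $k$-runs with a given frame and a given multiset of steps. Write $P\approx_kP'$ if
$$\sum_{(w,z,q)\in\mathcal C}\rho_P(w,z)=\sum_{(w,z,q)\in\mathcal C}\rho_{P'}(w,z)\qquad\text{for every class }\mathcal C.$$

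All runs of a class $\mathcal C$ have the same length $n(\mathcal C)$. For $k=1$ these are the classes of [1], and $\approx_1$ is the condition in its Theorem 3.

When comparing two players, we put $\eta=\rho_P-\rho_{P'}$ and let $\eta(\mathcal C)$ be the sum of $\eta(w,z)$ over the runs in $\mathcal C$. Take noncommuting variables $x_{ab}$. The *word* of a history is $x_{w_1z_2}\cdots x_{w_{n-1}z_n}$, and the *difference polynomials* are
$$f_{ncab}=\sum_{z_1=c,\ w_n=a,\ z_n=b}\eta(w,z)\,x_{w_1z_2}\cdots x_{w_{n-1}z_n}.$$
Each is homogeneous of degree $n-1$, and
$$(\mathcal F^k_P-\mathcal F^k_{P'})(O)_{ab}=\sum_n\mu(n)\sum_c\pi_c\,f_{ncab}(M)\,\mathbf 1.\tag{1}$$

A *$k$-identity* is a polynomial that vanishes on all tuples of $k\times k$ matrices. The $k$-identities form a two-sided ideal, and they also vanish on smaller matrices.

*Lemma 1:* The following are equivalent.

1. $P\approx_kP'$.
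2. Every $f_{ncab}$ is a $k$-identity.
3. Every $f_{ncab}(X)\mathbf 1$ vanishes on a nonempty open set of tuples $X$ of real $k\times k$ matrices.

*Proof:* Let $X^{\mathcal C}$ be the product of the entries $X_{a'b'}(q,q')$ over the steps $(q,a',b',q')$ of a run in $\mathcal C$. Expanding the matrix products gives
$$e_i^Tf_{ncab}(X)\mathbf 1=\sum_{\mathcal C}\eta(\mathcal C)X^{\mathcal C},\tag{2}$$
summed over classes of length $n$ with frame $(i,c,a,b)$. These classes give distinct monomials, so 3 implies 1.

The last state of a run is determined by its first state and its steps, by counting arrivals and departures at each state. Hence the $(i,j)$ entry of $f_{ncab}(X)$ is the part of (2) formed by the classes ending in $j$, and 1 implies 2. That 2 implies 3 is immediate. ■

The next lemma turns polynomials into pairs of players.

*Lemma 2:* Let $g=\sum_ug_uu$ be homogeneous of degree $d$. Suppose that $\eta$ vanishes at lengths up to $d+1$. Suppose that at greater lengths it equals $g_uh$, where $u$ consists of the first $d$ letters of the word of the history, and $h$ depends only on $z_1$, $w_{d+1}\cdots w_n$ and $z_{d+2}\cdots z_n$. Then every $f_{ncab}$ is $g$ times a polynomial.

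*Proof:* The word $u$ records exactly $w_1\cdots w_d$ and $z_2\cdots z_{d+1}$. So the sum defining $f_{ncab}$ factors into a sum over $u$ and a sum over the remaining moves. ■

Define
$$g_m(X,Y)=\sum_{\sigma\in S_m}\operatorname{sgn}(\sigma)\,X^{\sigma(1)}Y\,X^{\sigma(2)}Y\cdots X^{\sigma(m)}Y.$$

*Lemma 3:* (a) For $k\times k$ matrices, $g_m(X,Y)=0$ if $k<m$, or if $k=m$ and $X$ is singular.

(b) Let $t_1,\dots,t_m\in(0,1)$ be distinct and let $X=\operatorname{diag}(t_1,\dots,t_m)$. Let $Y(i,i+1)=1-t_i$, with indices modulo $m$, and let the other entries of $Y$ be zero. Then $e_1^Tg_m(X,Y)\mathbf 1\ne0$.

*Proof:* In both cases of (a), the Cayley–Hamilton theorem makes $X,X^2,\dots,X^m$ linearly dependent, and $g_m$ is an alternating multilinear function of these $m$ matrices. In (b), the value is $\prod_i(1-t_i)\cdot\det(t_i^{\,j})_{i,j\in[m]}\neq0$. ■

*Lemma 4:* Suppose the commutative polynomial $R=\sum_eR_et_1^{e_1}\cdots t_m^{e_m}$ vanishes whenever two of its complex arguments are equal. If $k<m$, then for all $k\times k$ matrices $X,Y_1,\dots,Y_m$,
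$$\sum_eR_e\,X^{e_1}Y_1\cdots X^{e_m}Y_m=0.$$

*Proof:* By density we may assume that $X$ is diagonalizable, with spectral projections $\Pi_\tau$. The sum then equals
$$\sum_{\tau_1,\dots,\tau_m}R(\tau_1,\dots,\tau_m)\,\Pi_{\tau_1}Y_1\cdots\Pi_{\tau_m}Y_m,$$
where each $\tau_i$ ranges over the eigenvalues of $X$. There are fewer than $m$ eigenvalues, so every term vanishes. ■

## IV. Theoretical Properties

The exact characterization compares totals over classes, as in [1], but both the classes and the weights have to be changed.

*Definition 5:* Consider a $k$-run with $z_n=b$. A step is *resetting* if it has the form $(q,a,\bar b,1)$, and *idle* if in addition $q=1$. The run is *reduced* if $q_n=1$ and all its resetting steps are idle. A *reduced class* consists of all reduced runs with a given frame and a given multiset of non-idle steps.

Idle steps are not counted, so a reduced class may contain runs of unboundedly many lengths.

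*Definition 6:* The *differenced specification* of $P$ is
$$\hat\rho_P(w,z)=\sum_{I}(-1)^{|I|}\rho_P(w,z^I).$$
Here $b=z_n$, the set $I$ ranges over the subsets of $\{t:1<t<n,\ z_t\ne\bar b\}$, and $z^I$ is $z$ with the moves at positions in $I$ replaced by $\bar b$.

For a multiset $G$ of steps, put
$$\mathrm B(G)=\prod_{q,a}\frac{\prod_{b,q'}G(q,a,b,q')!}{\big(k|\Gamma_2|-1+\sum_{b,q'}G(q,a,b,q')\big)!},$$
and let $G_{\mathcal C}$ be the multiset of steps of the class $\mathcal C$.

*Theorem 5:* Let $k\ge1$ and let $P,P'$ be any players.

(a) If $\mu$ is light-tailed, then $P\sim_kP'$ if and only if, for every reduced class $\mathcal R$ of $k$-runs,
$$\sum_{(w,z,q)\in\mathcal R}\mu(|w|)\,\hat\rho_P(w,z)=\sum_{(w,z,q)\in\mathcal R}\mu(|w|)\,\hat\rho_{P'}(w,z).$$

(b) For arbitrary $\mu$, $P\sim_kP'$ if and only if, for every frame and every finite multiset $H$ of steps,
$$\sum_{\mathcal C}\mu(n(\mathcal C))\,\eta(\mathcal C)\,\mathrm B(G_{\mathcal C}+H)=0,$$
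where $\mathcal C$ ranges over the classes with that frame.

All these series converge absolutely.

*Proof:* Fix $a,b,c$ and put
$$\Phi(M)=\sum_n\mu(n)f_{ncab}(M)\mathbf 1.$$
The initial distribution of a probe may be any point mass. So by (1), $P\sim_kP'$ if and only if each such $\Phi$ vanishes on the set $\mathcal M$ of transition tuples of probes. On $\mathcal M$, each coordinate of $f_{ncab}(M)\mathbf 1$ is a difference of two probabilities.

(a) Let $\mathcal V$ be the complex affine space defined by $\sum_{b'}M_{a'b'}\mathbf 1=\mathbf 1$ for all $a'$. With $\theta>1$ as in the definition of light-tailed, let $\Omega\subset\mathcal V$ be the convex open set on which
$$\sum_{b',q'}|M_{a'b'}(q,q')|<\theta\qquad\text{for all }a',q.$$
For $M\in\Omega$, the entries of $M/\theta$ are dominated in absolute value by those of a member of $\mathcal M$. Each coordinate of $f_{ncab}(M)\mathbf 1$ is therefore at most $2\theta^{n-1}$ in absolute value. So the series for $\Phi$ converges uniformly on $\Omega$, and $\Phi$ is holomorphic there.

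The set $\mathcal M\subset\Omega$ has nonempty interior among the real points of $\mathcal V$. Hence $\Phi$ vanishes on $\mathcal M$ if and only if its Taylor series at any one point of $\Omega$ is zero. We expand at the point $M^0$ with $M^0_{a'\bar b}=\mathbf 1e_1^T$ for all $a'$ and all other matrices zero.

Let $T$ be the matrix with columns $\mathbf 1,e_2,\dots,e_k$, and set
$$Y_{a'\bar b}=T^{-1}\Big(\sum_{b'}M_{a'b'}\Big)T,\qquad Y_{a'b'}=T^{-1}M_{a'b'}T\quad(b'\ne\bar b).$$
The equations of $\mathcal V$ become $Y_{a'\bar b}\,e_1=e_1$. Thus the entries indexed by idle steps equal $1$, and those indexed by other resetting steps equal $0$. The remaining entries are affine coordinates on $\mathcal V$. They all vanish at $M^0$, where $Y_{a'\bar b}=e_1e_1^T$.

For any function $\varphi$ on $\Gamma_2$,
$$\sum_{b'}\varphi(b')\,T^{-1}M_{a'b'}T=\varphi(\bar b)Y_{a'\bar b}+\sum_{b'\ne\bar b}\big(\varphi(b')-\varphi(\bar b)\big)Y_{a'b'}.$$
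Apply this to each of $z_2,\dots,z_{n-1}$. The last factor needs no change, because $z_n=b\neq\bar b$. Since $T^{-1}\mathbf 1=e_1$, we obtain
$$T^{-1}f_{ncab}(M)\mathbf 1=\sum_{z_1=c,\ w_n=a,\ z_n=b}(\hat\rho_P-\hat\rho_{P'})(w,z)\,Y_{w_1z_2}\cdots Y_{w_{n-1}z_n}e_1.$$

Expand the $i$th coordinate as a sum over state sequences. Only reduced runs with frame $(i,c,a,b)$ contribute, and each contributes the monomial of its non-idle steps. By uniform convergence, Taylor coefficients may be summed over $n$. The Taylor coefficients of the coordinates of $T^{-1}\Phi$ are therefore exactly the differences between the two sides in (a).

For absolute convergence, suppose $\mathcal R$ has $j$ non-idle steps. In a run of length $n$ they can be placed in at most $n^j$ ways, and the placement determines $z$ and $q$. For such a $z$ we have $\sum_w|\hat\rho_P(w,z)|\le2^j$. Each series is thus dominated by $\sum_n\mu(n)(2n)^j<\infty$.

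(b) The series for $\Phi$ converges uniformly on $\mathcal M$, so $\Phi$ is continuous there. By the Weierstrass approximation theorem, it vanishes if and only if it is orthogonal to every monomial $M^H$. The set $\mathcal M$ is a product of simplices, one for each pair $(q,a')$, and Dirichlet's integral gives $\int_{\mathcal M}M^G=\mathrm B(G)$. Now integrate (2) term by term. This is justified, and gives absolute convergence, because the classes of a given length and frame satisfy $\sum_{\mathcal C}|\eta(\mathcal C)|M^{\mathcal C}\le2$ on $\mathcal M$. ■

The conditions in Theorem 5 involve infinite sums. The condition $\approx_k$ uses only finite sums and does not mention $\mu$, and it misses the exact answer by at most one state.

*Theorem 6:* For every $\mu$, $P\approx_kP'$ implies $P\sim_kP'$. If $\mu$ is nonvanishing, then $P\sim_{k+1}P'$ implies $P\approx_kP'$.

*Proof:* The first claim follows from Lemma 1 and (1).

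For the second, fix $a,b,c$ and $i\in[k]$. Take positive $k\times k$ matrices $X_{a'b'}$ with $\sum_{b'}X_{a'b'}\mathbf 1<\mathbf 1$ entrywise for every $a'$. For $s\in[0,1]$, define a $(k+1)$-state probe as follows. It starts in state $i$ with move $c$, and uses the matrices $sX_{a'b'}$ among the first $k$ states. With the remaining probability it enters state $k+1$ and plays $\bar b$. From then on it stays there and plays $\bar b$.

This probe can play $b$ only if it has not yet entered state $k+1$. So (1) gives
$$\sum_n\mu(n)\,s^{n-1}\,e_i^Tf_{ncab}(X)\mathbf 1=0\qquad(0\le s\le1).$$
Every coefficient of this power series is zero, and $\mu(n)>0$. As $X$ ranges over an open set, Lemma 1 gives $P\approx_kP'$. ■

*Theorem 7:* Suppose $\mu$ is nonvanishing. As sets of pairs of players,
$$\sim_1\ \supsetneq\ \approx_1\ \supsetneq\ \sim_2\ \supsetneq\ \approx_2\ \supsetneq\ \sim_3\ \supsetneq\ \cdots,$$
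and the intersection of the chain is equality. Every strict inclusion is witnessed by two PFTs.

*Proof:* The inclusions are Theorem 6.

*A pair in $\sim_k$ but not in $\approx_k$.* Let $Z=\sum_b(x_{\mathrm Cb}-x_{\mathrm Db})$ and $g=g_k(Z,x_{\mathrm C0})$, of degree $d$. Let $P$ play uniformly at random. Let $P'$ do the same, except that in round $d+2$ it moves probability $\epsilon g_u$ from $\mathrm C$ to $\mathrm D$. Here $u$ is the word of the first $d+1$ rounds and $\epsilon>0$ is small.

By Lemma 2, every difference polynomial is $g$ times a polynomial. Every $k$-state probe has $Z(M)\mathbf 1=0$, so $Z(M)$ is singular and $g(M)=0$ by Lemma 3(a). Hence $P\sim_kP'$. On the other hand,
$$f_{d+2,\,c,\,\mathrm C,\,1}=\epsilon\,|\Gamma_1|^{-d-1}\,g\sum_ax_{a1}.$$
The linear forms $Z$, $x_{\mathrm C0}$ and $\sum_ax_{a1}$ are independent. We may therefore give the first two the values in Lemma 3(b), with $m=k$, and give the third the value $I$. So this polynomial is not a $k$-identity.

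*A pair in $\approx_k$ but not in $\sim_{k+1}$.* Put $m=k+1$. Let $V_0$ and $V_1$ be the sets of strings $0^{\sigma(1)}1\cdots0^{\sigma(m)}1$ with $\sigma\in S_m$ even and odd respectively, and let $d$ be their common length. Let $P_i$ always play $\mathrm C$, except that it plays $\mathrm D$ in round $d+2$ if the probe's string so far lies in $0V_i$.

Lemma 2 applies with $g=g_m(x_{\mathrm C0},x_{\mathrm C1})$, so $P_0\approx_kP_1$ by Lemma 3(a). Now take $X,Y$ from Lemma 3(b). Use the probe that starts in state $1$ with move $0$ and has $M_{a0}=X$ and $M_{a1}=Y$ for all $a$. The weighted probabilities with which $P_0$ and $P_1$ play $\mathrm D$ differ by $\mu(d+2)\,e_1^Tg_m(X,Y)\mathbf 1\ne0$.

*The intersection.* Suppose $\eta(w,z)\ne0$ at length $n$. The $n$-run $(w,z,q)$ with $q_t=t$ is alone in its class, so $P\not\approx_nP'$. ■

## V. Examples and Comparison

### A. A Counterexample with One State

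Theorem 3 of [1] states that $\sim_1$ and $\approx_1$ coincide for nonvanishing $\mu$. The following pair, in Prisoner's Dilemma, can be checked by hand.

Let $P$ toss a fair coin in every round. Let $P'$ do the same, except that in round 3 it repeats its move from round 1. Both ignore the probe, and for both of them every pair $(w_{n-1},w_n)$ is uniformly distributed. For $n\geq2$, a 1-state probe chooses $z_n$ from $w_{n-1}$ and fresh randomness. So $(w_n,z_n)$ has the same law for both players in every round, and $P\sim_1P'$ for every $\mu$.

However, three rounds of mutual cooperation form a class with a single member. Its total is $1/8$ for $P$ and $1/4$ for $P'$.

The necessity proof in [1] treats the probe's probabilities as independent variables of a power series. They satisfy $\sum_bM_{ab}=1$, so the monomials of different classes need not be linearly independent on the set of probes. The sufficiency proof is unaffected. By Theorem 6, the condition does become necessary once the probe has a second state.

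### B. Reduced Classes with One State

Take $k=1$, $\Gamma_2=\{0,1\}$ and $b=1$. A step is idle exactly when the probe plays $0$. A reduced class therefore fixes the frame and, for each $a'$, the number of times that $a'$ is answered by $1$.

If there is just one such step, then $z=c\,0\cdots0\,1$ and $\hat\rho_P=\rho_P$. The class total is
$$\sum_{n\ge2}\mu(n)\Pr\big(w_{n-1}=a',\ w_n=a\mid\text{the probe plays }c\,0\,0\cdots\big).$$
Thus a surplus in one round can cancel a deficit in another. The classes of [1], each of a single length, cannot express this.

### C. Comparison

By Lemma 1 and Theorem 6, known bounds for matrix identities transfer to fingerprints. The Amitsur–Levitzki theorem bounds the dimension needed to detect a polynomial in terms of its degree, as used in [7]. Arvind, Mukhopadhyay and Raja [8] bound it in terms of the number of monomials.

Such bounds limit the difference between *two* players. In the next section only one player is restricted, and the other may differ from it arbitrarily late and on arbitrarily many histories. What can be used instead is the sign of the difference.

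## VI. Identification of Finite State Players

*Definition 7:* A *$k$-impostor* of $P$ is a player $P'\ne P$, of any complexity, with $P'\sim_kP$. We say that $P$ is *identified at $k$* if it has no $k$-impostor. For a given game and $\mu$, let $\kappa(N)$ be the least $k$ at which every DFT with at most $N$ states is identified.

### A. Upper Bound

*Theorem 8:* Suppose $\mu$ is nonvanishing and $P$ is a DFT with $N$ states. There are $2|\Gamma_1|$ probes with $N+2$ states such that $P$ is the only player whose fingerprint agrees with that of $P$ on these probes.

*Proof:* Let $P$ have state set $Q$ and initial pair $(q_1,a_1)$. For $a\in\Gamma_1$ and $y\in\{0,1\}$, define a probe $O_{a,y}$ on $Q\cup\{\text{alarm},\text{stop}\}$ that ignores the player's moves.

- From $q\in Q$, it plays a uniformly random $b$ and computes $(q',a')=\delta(q,b)$. If $a'=a$ it enters $q'$. Otherwise it enters $q'$ or alarm, each with probability $1/2$.
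- From alarm, it plays $y$ and enters stop. Call this round the *test round*.
- From stop, it plays $0$ and stays.

In round 1 it acts as from $q_1$, except that if $a_1\ne a$ it acts as from alarm with probability $1/2$.

The probes $O_{a,0}$ and $O_{a,1}$ behave identically before the test round, and both play $0$ after it. Hence every player $P'$ satisfies
$$\mathcal F^{N+2}_{P'}(O_{a,1})_{a1}-\mathcal F^{N+2}_{P'}(O_{a,0})_{a1}=\sum_t\mu(t)\Pr(t\text{ is the test round and }w_t=a).$$

A test occurs only after a string to which $P$ replies with a move other than $a$. So the right side is zero for $P'=P$.

If $P'\ne P$, there are a string $z_1\cdots z_{t-1}$ and a move $a$, different from the reply of $P$, such that $P'$ plays $a$ in round $t$ with positive probability. With positive probability $O_{a,y}$ plays this string and then tests. So the right side is positive for this $a$. ■

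### B. Lower Bound

We first construct a polynomial to which Lemma 4 applies, and whose signs can be computed by modular counting.

*Lemma 9:* Let $p_1,\dots,p_r$ be distinct primes. Let $\lambda_1,\dots,\lambda_m$, with $m\geq2$, be distinct elements of $\mathcal Z=\prod_j\mathbb Z/p_j$, and put $\Lambda(e)=\sum_ie_i\lambda_i$. There is a nonzero homogeneous polynomial $R=\sum_eR_et^e$ with integer coefficients such that:

1. $R$ vanishes whenever two of its arguments are equal;
2. if $R_e\ne0$, then $\Lambda(e)\in\{0,1\}^r$, and $R_e>0$ exactly when $\Lambda(e)$ has an even number of ones.

*Proof:* Let $L=p_1\cdots p_r$ and
$$K(t)=\prod_{i<i'}\ \sum_{h=1}^{L}t_i^{\,h}\,t_{i'}^{\,L-h}=\sum_e\nu_et^e.$$
This polynomial is homogeneous, and the $\nu_e$ are nonnegative integers.

Let $\phi_j$ be the function on $\mathbb Z/p_j$ that equals $1$ at $0$, equals $-1$ at $1$, and is zero elsewhere. Put $\phi(s)=\prod_j\phi_j(s_j)$ and $R_e=\nu_e\,\phi(\Lambda(e))$. Property 2 is immediate. Choosing $h=L$ in every factor gives an $e$ with $\nu_e>0$ and $\Lambda(e)=0$, so $R\ne0$.

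Each $\phi_j$ has sum zero. Hence $\phi$ is a linear combination of characters $\chi$ of $\mathcal Z$ that are nontrivial on every factor. Since the primes are distinct, each such $\chi$ has order $L$ and is injective.

It follows that $R$ is a linear combination of the polynomials $K(\chi(\lambda_1)t_1,\dots,\chi(\lambda_m)t_m)$ for these $\chi$. If $t_i=t_{i'}$ with $i<i'$, the corresponding factor of each is
$$t_i^L\sum_{h=1}^L\chi(\lambda_i-\lambda_{i'})^h=0,$$
because $\chi(\lambda_i-\lambda_{i'})$ is an $L$th root of unity other than $1$. ■

*Theorem 10:* Let $p_1,\dots,p_r$ be distinct odd primes and $m=\sum_j(p_j-1)$. There is a DFT $P$ with $\sum_j(p_j+3)$ states such that $P'\approx_{m-1}P$ for continuum many deterministic players $P'$, infinitely many of which are DFTs. In particular, $P$ is not identified at $m-1$ for any $\mu$.

*Proof:* Put $k=m-1$ and $L=\prod_jp_j$, and let $\gamma_j$ be a primitive root modulo $p_j$.

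*The machine.* For each $j\in[r]$ there are states $(j,s)$ with $s\in\mathbb Z/p_j$, and marked states $(j,s)^*$ with $s\in\{0,1,2\}$. The machine starts in $(1,0)$ with move $\mathrm C$, and treats every input other than $1$ as $0$. Its transitions are:

- On $0$, both $(j,s)$ and $(j,s)^*$ go to $(j,s+1)$.
- On $1$, $(j,s)$ goes to $(j,\gamma_js)^*$ if $\gamma_js\in\{0,1,2\}$, and to $(j,\gamma_js)$ otherwise.
- On $1$, $(j,s)^*$ goes to $(j+1,\,s\bmod2)$ if $j<r$, and $(r,s)^*$ goes to $(1,0)$.

The output is $\mathrm D$ when input $1$ is read in $(r,0)^*$ or $(r,2)^*$. Every other output is $\mathrm C$.

*Strings that compute a parity.* Index the coordinates of $e\in\mathbb N^m$ by the pairs $(j,i)$ with $1\le i<p_j$, in lexicographic order. Define
$$W(e)=W_1\cdots W_r,\qquad W_j=\big(0^{L+e_{j,1}}1\big)\cdots\big(0^{L+e_{j,p_j-1}}1\big)\,1.$$
Let $\lambda_{j,i}\in\mathcal Z$ have $j$th coordinate $\gamma_j^{1-i}$ and all other coordinates zero. These $m$ elements are distinct. Take $\Lambda$ and $R$ from Lemma 9.

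The $i$th bracket of $W_j$ sends $s$ to $\gamma_j(s+e_{j,i})$. Its final $1$ follows a $0$, and so is read in an unmarked state. Since $\gamma_j^{p_j-1}=1$, the brackets together send $s$ to $s+\Lambda(e)_j$.

Suppose $R_e\neq0$, so that each $\Lambda(e)_j$ is $0$ or $1$. If $W_j$ is begun at $s\in\{0,1\}$, its brackets end in the marked state $(j,s+\Lambda(e)_j)^*$, and the extra $1$ passes on the parity. Consequently, when started in $(1,0)$ or $(1,0)^*$, the machine reads $W(e)$ and ends in $(1,0)$. All its outputs except possibly the last are $\mathrm C$, and the last is $\mathrm D$ exactly when $R_e>0$.

For a binary string $v$, let $\langle v\rangle$ be the word obtained by replacing $0$ with $X=x_{\mathrm C0}$ and $1$ with $Y=x_{\mathrm C1}$. For a set of strings, let $\langle\cdot\rangle$ be the sum of their words. Apply Lemma 4 to $R\prod_it_i^L$, with each $Y_i$ equal to $Y$ or $Y^2$. It shows that
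$$f=\sum_eR_e\langle W(e)\rangle$$
is a $k$-identity.

*Removing multiplicities.* A deterministic impostor requires coefficients $\pm1$. Let $V_0$ and $V_1$ consist of the strings $0^{L\sigma(1)}1\cdots0^{L\sigma(m)}1$ with $\sigma\in S_m$ even and odd respectively. Each such string takes $(1,0)$ and $(1,0)^*$ to $(1,0)^*$, with outputs $\mathrm C$ only. Moreover, $\langle V_0\rangle-\langle V_1\rangle=g_m(X^L,Y)$ is a $k$-identity by Lemma 3(a).

Choose $\ell$ with $2^\ell\ge\max_e|R_e|$, and list the concatenations $V_{i_1}\cdots V_{i_\ell}$ as $B_1,\dots,B_{2^\ell}$. These sets are disjoint, and every $\langle B_i\rangle$ is congruent to $\langle V_0\rangle^\ell$ modulo $k$-identities. Put
$$U=\{\,vW(e):\ R_e\ne0,\ v\in B_1\cup\dots\cup B_{|R_e|}\,\},$$
and give $u=vW(e)$ the sign $\varepsilon(u)=\operatorname{sgn}R_e$.

The set $U$ is nonempty. Its strings have a common length because $R$ is homogeneous, and each determines its $v$ and $e$. The polynomial
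$$g=\sum_{u\in U}\varepsilon(u)\langle u\rangle$$
is congruent to $\langle V_0\rangle^\ell f$, so it is a $k$-identity.

*The impostors.* For $J\subseteq\mathbb N^*$, let $P_J$ reply to every probe string as $P$ does, with one exception. If the string so far is $0^{Li}1u$ with $i\in J$ and $u\in U$, it replies with $\mathrm C$ and $\mathrm D$ exchanged.

A probe string has at most one prefix of this form. Let $d+1$ be the length of that prefix. Both players play $\mathrm C$ in rounds $1,\dots,d+1$. In round $d+2$, $P$ plays $\mathrm D$ if $\varepsilon(u)=1$ and $\mathrm C$ if $\varepsilon(u)=-1$, while $P_J$ does the opposite. Afterwards both continue from state $(1,0)$, whatever $u$ was.

So $\rho_P-\rho_{P_J}$ is a sum over $i\in J$, finite at each length, of functions of the form in Lemma 2 with the polynomial $X^{Li-1}Yg$. Every difference polynomial is therefore a $k$-identity, and $P_J\approx_kP$. Distinct sets $J$ give distinct players, and finite sets give DFTs. ■

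*Corollary 11:* Suppose $\mu$ is nonvanishing. For all sufficiently large $N$,
$$N-13\ \le\ \kappa(N)\ \le\ N+2.$$
If $N-3$ is an odd prime, then $\kappa(N)\ge N-4$. Both lower bounds hold even if impostors are required to be DFTs.

*Proof:* The upper bound is Theorem 8. The bound for prime $N-3$ is Theorem 10 with $r=1$.

Vinogradov's theorem [10, Ch. 8] states that, for an absolute $c>0$, every sufficiently large odd $n$ has at least $cn^2/\log^3n$ representations as a sum of three primes. Only $O(n)$ of these use the prime $2$ or repeat a prime. So for large even $N$ we can write $N-9$ as a sum of three distinct odd primes. Theorem 10 then gives an $N$-state machine with $m=N-12$, whence $\kappa(N)\ge N-12$. For odd $N$, use $\kappa(N)\ge\kappa(N-1)$. ■

### C. Probabilistic Players

Call a history $(w,z)$ *mixed* for $P$ if $\rho_P(w,z)>0$ and at least two next moves of $P$ have positive probability. The proof below uses the standard analysis of polynomial versus exponential growth in regular languages [9], which we include.

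*Theorem 12:* Let $P$ be a PFT with $N$ states.

(a) Suppose $\mu$ is nonvanishing and the number of mixed histories of length $n$ is bounded by a polynomial in $n$. Then $P$ is identified at $(N|\Gamma_1||\Gamma_2|)^2+1$.

(b) If there is no such polynomial bound, then for every $k$ and every $\mu$, $P$ has continuum many $k$-impostors that are PFTs.

*Proof:* A nonempty history is equivalent to the triple $(c,u,a)$ consisting of $z_1$, its word, and $w_n$. We write specifications as functions of this triple.

Let $S=Q\times\Gamma_1\times\Gamma_2$ record the state of $P$ and the two moves of the current round. Define a row vector $\alpha_c$, matrices $E_{ab}$ and column vectors $\omega_a$, all indexed by $S$:

- $\alpha_c(q,a,c)$ is the initial probability of $(q,a)$;
- $E_{ab}\big((q,a,b'),(q',a',b)\big)$ is the probability of $(q',a')$ under $\delta(q,b')$;
- $\omega_a(q,a,b)=1$.

All other entries are zero. Writing $E_u$ for the product along $u$, we have
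$$\rho_P(c,u,a)=\alpha_cE_u\,\omega_a.$$

Let $\mathcal L_c$ be the set of words $u$ with $\rho_P(c,u,a)>0$ for at least two moves $a$. The pairs $(c,u)$ with $u\in\mathcal L_c$ of length $n$ correspond to mixed histories of length $n$ followed by one arbitrary probe move.

The language $\mathcal L_c$ is accepted by a nondeterministic automaton on $S\times S$. It follows two paths of positive entries, both starting in the support of $\alpha_c$, and accepts if their final $\Gamma_1$ coordinates differ. Delete the states that lie on no accepting path. We distinguish two cases.

*Case 1: in each of these automata, paths of equal length that start at the same state and stay in its strongly connected component spell the same word.*

The word of a path is then determined by its first state, its steps between components, and the number of steps it takes inside each component. In particular, every $\mathcal L_c$ has polynomial growth. Put $k_0=|S|^2$ and suppose $P'\sim_{k_0+1}P$, with $\mu$ nonvanishing. By Theorem 6, $P'\approx_{k_0}P$.

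Let $u\in\mathcal L_c$ and $a\in\Gamma_1$. Numbering the automaton's states turns an accepting path for $u$ into a $k_0$-run with history $(c,u,a)$. Every run in its class is a path with the same first state and the same multiset of steps. A component is never re-entered, so the steps between components occur in the same order, and the path spells $u$. The class total of $\eta$ is thus a positive multiple of $\eta(c,u,a)$. Hence
$$\eta(c,u,a)=0\qquad\text{for all }u\in\mathcal L_c\text{ and all }a.$$

Suppose $P'\ne P$, and let $n$ be the least length at which $\eta$ is nonzero. For $u$ of length $n-1$, minimality gives
$$\sum_a\rho_P(c,u,a)=\sum_a\rho_{P'}(c,u,a).$$
If this total is zero, or if $u\in\mathcal L_c$, then $\eta(c,u,\cdot)=0$. Otherwise $P$ puts the whole total on one move $a$. Then $\eta(c,u,a)\ge0$, with equality only if $\eta(c,u,\cdot)=0$. It follows that, for some $c$,
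$$0<\sum_{|u|=n-1}\sum_a\eta(c,u,a)\,\rho_P(c,u,a)=\sum_{a,b}\alpha_c\,f_{ncab}(E)\,\omega_a.$$
But the right side is zero by Lemma 1, since $|S|\le k_0$. So $P'=P$.

*Case 2: for some $c$, two such paths from a state $s$ spell different words.*

Extend both paths to loops at $s$, and concatenate the two loops in either order. This gives loops at $s$ that spell distinct words $v_0,v_1$ of equal length. Choose a word $u_0$ leading from an initial state to $s$, and a nonempty word $u_1$ leading from $s$ to an accepting state. Let $(q,a)$ and $(q',a')$ be the state-move pairs of that accepting state, so $a\ne a'$. All words $u_0vu_1$ with $v\in\{v_0,v_1\}^*$ lie in $\mathcal L_c$, so there is no polynomial bound.

Given $k$, let $g=g_{k+1}(v_0,v_1)=\sum_vg_vv$. This is a homogeneous $k$-identity. It is nonzero because distinct permutations give distinct words. Let $n-1$ be the common length of the words $u_0vu_1$ with $g_v\neq0$. Dropping the last probe move from $(c,u_0vu_1)$ leaves a history $h_v$ of length $n-1$. These histories are distinct, since $u_1$ is nonempty.

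For a history $h$ of length $n-1$, let $\varphi_h$ be the following vector on $Q\times\Gamma_1$. Its entry at a pair is the probability that $P$, against the probe moves in $h$, makes its own moves in $h$ and then selects that pair. For $h=h_v$, the entries at $(q,a)$ and $(q',a')$ are both positive.

Define $P_\epsilon$ as follows. It plays the first $n-1$ rounds with the same conditional probabilities as $P$, recording the history $h$. If $h=h_v$, it moves mass $\epsilon g_v$ in $\varphi_h$ from $(q,a)$ to $(q',a')$. It then draws a pair from the normalized vector and continues with the machine of $P$. For small $\epsilon>0$ this is a PFT, and different $\epsilon$ give different players, none equal to $P$.

The difference $\rho_P-\rho_{P_\epsilon}$ vanishes except on histories that properly extend some $h_v$. There it equals $\epsilon g_v$ times a function of the moves from round $n$ onward that does not depend on $v$. Lemma 2 applies with the polynomial $u_0g$, so $P_\epsilon\approx_kP$.

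The two cases are exhaustive, and they give polynomial and exponential growth respectively. This proves (a) and (b). ■

For example, generous tit-for-tat randomizes after every defection by its opponent. It therefore has finite state impostors at every probe size.

## VII. Conclusions and Future Directions

For simultaneous two-player games, equality of $k$-state fingerprints is now characterized for every $k$ and every length distribution. For nonvanishing distributions, no fixed probe size separates all players, even among DFTs. In that setting $N+O(1)$ states are necessary and sufficient to identify every deterministic $N$-state player, and Theorem 12 decides which probabilistic finite state players can be identified at all.

Several questions remain. Corollary 11 leaves the additive constant undetermined, and we do not know whether the quadratic bound in Theorem 12(a) is tight. All our results concern exact equality, so they do not say how accurately a fingerprint must be computed to reveal a difference.

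Finally, the impostors constructed in Theorem 10 are much larger than the player they imitate. If both players must have at most $N$ states, far smaller probes may suffice. By Theorem 6 this is a question about the size of automata that compute matrix identities, closely related to one raised by Bogdanov and Wee [7], and it is not settled here.
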